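# A global discrete time observer with asymptotically optimal sampling error for the rotation kinematics on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a predictor–corrector observer for attitude and gyro bias when the attitude and the biased angular velocity are both known only at multiples of $\Delta T$. Suppose that $|\Omega|\le W$ with $W$ known, that $W\Delta T<\pi$, and that $|\Omega^{(r)}|\le M$. From every initial estimate, the errors decay exponentially to residuals of order $M\Delta T^{r+1}$ for the attitude and $M\Delta T^{r}$ for the bias. In the limit $M\Delta T^r/W\to0$ we determine the smallest worst-case constants that any causal estimator can have in these residuals, and the observer can be tuned to come arbitrarily close to both. The bias constant is an explicit function of $W\Delta T$ that extends the Favard constant. The attitude constant is the value of an extremal problem for a linear system, and equals $3/4$ for $r=1$. This sharpens the discrete time observer theorem of Shanbhag and Banavar.

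## 1. Introduction

A digital attitude observer sees a continuous rotation only through samples. Even with perfect sensors, the angular velocity between two samples is unknown, and this leaves an error in the estimates of the attitude and the gyro bias. We ask how small that error can be made.

For continuous measurements the theory is mature. The complementary filter of [MHP08] converges almost globally. Global convergence has been obtained by working in Euclidean space [BSO12, GFJS15, CL18] and by hybrid switching [BAT17]. Intermittent direction measurements are treated in [BT19, WT22], but there the angular velocity is still available continuously, so the error studied here does not arise. A first order discrete time estimator with bias is derived in [IVS+16].

The closest work is that of Shanbhag and Banavar [SB19], who sample both sensors. They combine the filter of [MHP08] with the feedback integrators of [CJP16] in a predictor–corrector scheme. Their Theorem 4.1 asserts, for bounded angular velocity and sufficiently small $\Delta T$, local exponential stability and an eventual error below an unspecified $\epsilon(\Delta T)$. The argument is a first order comparison with the continuous observer on finite time intervals.

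Higher order methods are familiar in strapdown navigation [Bor71, Wu17, WL19], where the gyro signal is interpolated and integrated in open loop. Optimal worst-case errors are known for causal differentiation of scalar signals [HSAG21, SH21, SH26]. We know of no corresponding result for attitude and bias.

We keep the measurements and the two-step form of [SB19], and redesign both steps. For $|\Omega|\le W$, $|\Omega^{(r)}|\le M$ and $W\Delta T<\pi$, we prove the following.

- The errors converge globally and exponentially to residuals of orders $\Delta T^{r+1}$ and $\Delta T^r$, for any prescribed $r$. Merely bounded $\Omega$ is also covered (Theorem 4.2).
- As $M\Delta T^r/W\to0$, the least worst-case errors over all causal estimators are
$$\big(E_r(W\Delta T)+o(1)\big)M\Delta T^{r+1}\quad\text{and}\quad\big(F_r(W\Delta T)+o(1)\big)M\Delta T^{r},$$
with $E_r,F_r$ defined in Section 3. The observer approaches both constants simultaneously (Theorem 4.3).
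- If $M\Delta T^r/W$ is small and the sensors have small errors bounded by $\nu_R$ and $\nu_\Omega$, the optimal bias error is $F_r(W\Delta T)M\Delta T^r+W\nu_R+\nu_\Omega$, up to a higher order remainder (Theorem 5.1).

Several ingredients are borrowed. Correcting in $\mathbb R^{3\times3}$ follows [BSO12, GFJS15, CL18], and integrating an interpolated rate follows the strapdown literature. The duality between linear methods and indistinguishable signals is Smolyak's principle of optimal recovery; see [MR77]. The value $F_r(0)$ is the classical error constant of the rectangle rule on periodic functions; see [Mot74].

## 2. Preliminaries

The system and the measurements are
$$\dot R=R\Omega_\times,\qquad R^y_k=R(k\Delta T),\qquad \Omega^y_k=\Omega(k\Delta T)+b,\tag{2.1}$$
with $t\ge0$, $R\in SO(3)$ and constant $b\in\mathbb R^3$.

For $r\ge1$ and $W,M>0$, let $\mathcal C_r(W,M)$ be the class of motions with $|\Omega|\le W$ and with $\Omega^{(r-1)}$ Lipschitz of constant $M$. Both $R(0)$ and $b$ are arbitrary. The class $\mathcal C_0(W,W)$ requires only that $\Omega$ be measurable with $|\Omega|\le W$. Put
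$$\theta=W\Delta T,\qquad \mu=M\Delta T^{r+1},\qquad \sigma=\theta^{1-1/r}\mu^{1/r}.$$
If $M\Delta T^r\le cW$, with $c\le1$ and $\theta<\pi$, then $\mu\le\sigma\le\pi c^{1/r}$.

**Error bounds are stated in physical units. In the observer equations and all proofs, the unit of time is $\Delta T$.** In that unit $|\Omega|\le\theta$ and $|\Omega^{(r)}|\le\mu$. The Landau–Kolmogorov inequality on a half line [SC70] states that $\|\dot g\|\le C\|g\|^{1-1/r}\|g^{(r)}\|^{1/r}$. Hence
$$|\dot\Omega|\le C\sigma.\tag{2.2}$$

Here $\|\cdot\|$ denotes the supremum norm of a function or the spectral norm of a matrix. Constants in $C$ and $O(\cdot)$ depend only on $r$. A subscript $\varepsilon$ allows dependence on $\varepsilon$ as well. The constant $c=c(r)\in(0,1]$ will be decreased finitely many times.

### 2.1. Rotation vectors

Write $\exp(v)=e^{v_\times}$ and $J(v)=\int_{-1}^0e^{sv_\times}ds$. The matrix $J(v)$ is invertible for $|v|<2\pi$, and
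$$\tfrac{d}{dt}\exp(v)=\exp(v)\,(J(v)\dot v)_\times .$$

For a rate $f$ on $[0,1]$, let $\Phi_\tau[f]=X(\tau)$, where $\dot X=Xf_\times$ and $X(0)=I$. For a rate $f$ on $[-1,0]$ with $\|f\|\le\pi+1$, let $\Lambda[f]=\phi(0)$, where $\phi$ solves the Bortz equation [Bor71]
$$\dot\phi=J(\phi)^{-1}f,\qquad\phi(-1)=0.$$
Since $\phi^TJ(\phi)=\phi^T$, we have $|\phi|\le\|f\|$, so the solution exists. The rotation produced by $f$ over $[-1,0]$ is $\exp(\Lambda[f])$, and $\Lambda[v]=v$ for constant $v$.

By smooth dependence on parameters, the first two derivatives of $\Lambda$ and $\Phi_\tau$ with respect to $f$ are bounded on $\|f\|\le\pi+1$. At a constant rate $\omega$, with $A=\omega_\times$, variation of constants gives
$$D\Lambda[\omega]\delta=J(\omega)^{-1}\!\int_{-1}^0e^{sA}\delta(s)\,ds,\qquad
\Phi_\tau[\omega]^TD\Phi_\tau[\omega]\delta=\Big(\int_0^\tau e^{(s-\tau)A}\delta(s)\,ds\Big)_\times.\tag{2.3}$$

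## 3. Linearised problem in Euclidean space

Let $|\omega|\le\pi$ and $A=\omega_\times$. To first order in $\xi$, the motion $\exp(t\omega)\exp(\xi(t))$ has rate $\omega+\dot\xi+A\xi$. If $\xi=0$ at the sampling instants and $\dot\xi$ takes the same value at all of them, a change of bias hides the perturbation.

Accordingly, let $\mathcal N(\omega)$ consist of the functions $\xi:(-\infty,1]\to\mathbb R^3$ with $\xi^{(r)}$ locally Lipschitz and
$$|(\dot\xi+A\xi)^{(r)}|\le1,\qquad \xi(j)=0,\quad\dot\xi(j)=\dot\xi(0)\quad(j=0,-1,-2,\dots).$$
The **attitude constant** is
$$E_r(\theta)=\sup\{|\xi(\tau)|:\ |\omega|\le\theta,\ \xi\in\mathcal N(\omega),\ 0\le\tau\le1\}.\tag{3.1}$$

Let $\mathsf b_q=B_q/q!$, where $B_q$ is the Bernoulli polynomial. The **bias constant** is
$$F_r(\theta)=\min_{\gamma\in\mathbb C}\int_0^1|G_r(i\theta,t)-\gamma|\,dt,\qquad G_r(z,t)=\sum_{q\ge r}\mathsf b_q(t)z^{q-r}.\tag{3.2}$$
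The series converges for $|z|<2\pi$, because $|\mathsf b_q|\le4(2\pi)^{-q}$ on $[0,1]$.

For an $\mathbb R^3$-valued function $f$, write $f_j=f(j+\cdot)$. Let $Pf$ be the polynomial of degree at most $r$ that interpolates $f$ at $-r,\dots,0$. Define
$$\begin{aligned}
\nabla^rf&=\sum_{j=0}^r(-1)^j\tbinom rjf(-j),\\
\ell_\omega f&=J(\omega)^{-1}\int_{-1}^0e^{sA}(Pf-f)(s)\,ds,\\
L_{\omega,\tau}f&=\int_0^\tau e^{(s-\tau)A}\big((Pf-f)(s)-\ell_\omega f\big)ds,\\
Z_\omega f&=(\nabla^rf,\ \ell_\omega f-\ell_\omega f_{-1})\in\mathbb R^6 .
\end{aligned}$$
In Section 4, $\ell_\omega$ will be the error of a one-step bias estimate, $L_{\omega,\tau}$ the prediction error, and $Z_\omega$ a measurable residual.

These maps vanish on polynomials of degree less than $r$. By Taylor's formula, each equals $\int K(t)f^{(r)}(t)\,dt$ for a bounded, compactly supported matrix *kernel* $K$. The kernels are Lipschitz in $\omega$, and continuous in $(\omega,\tau)$ as elements of $L^1$. The kernel of $\nabla^r$ is the cardinal B-spline on $[-r,0]$, whose integer translates sum to one.

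**Lemma 3.1.**

1. *For $\xi\in\mathcal N(\omega)$, the functions $\xi,\dot\xi,\dots,\xi^{(r+1)}$ are bounded by $C$. The function $E_r$ is positive and Lipschitz on $[0,\pi]$.*
2. *Suppose that $|f^{(r)}|\le1$ on $(-\infty,1]$ and $Z_\omega f_j=0$ for all integers $j\le0$. Then some $\xi\in\mathcal N(\omega)$ satisfies $\dot\xi(0)=\ell_\omega f$ and $\xi(\tau)=-L_{\omega,\tau}f$ for $0\le\tau\le1$. If $f$ is $1$-periodic, so is $\xi$.*

*Proof.* (1) Put $\delta=\dot\xi+A\xi$. Each component of $\delta-\delta(0)$ vanishes at all integers $j\le0$. By Rolle's theorem, it and its first $r$ derivatives are bounded by $C$. Moreover,
$$0=\xi(0)=\int_{-1}^0e^{sA}\delta(s)\,ds=J(\omega)\delta(0)+O(1),$$
so $\delta(0)=O(1)$. The bounds on $\xi$ and its derivatives follow from $\dot\xi=\delta-A\xi$ and $\xi(j)=0$.

Consequently $\xi/(1+C|\omega-\omega'|)\in\mathcal N(\omega')$, so $E_r$ is Lipschitz. The function $t_+^{r+1}/(r+1)!$, times a unit vector, shows that $E_r(0)>0$.

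(2) Since all the differences $\nabla^rf_j$ vanish, $f$ agrees at the integers $j\le0$ with a polynomial of degree less than $r$. Subtract this polynomial, which is a constant if $f$ is periodic. Then $Pf_j=0$ for all $j\le0$.

Put $\delta=f+\ell_\omega f$. Since $\ell_\omega f_j=\ell_\omega f$, we have $\int_{-1}^0e^{sA}\delta(j+s)\,ds=0$ and $\delta(j)=\ell_\omega f$. The solution of $\dot\xi+A\xi=\delta$, $\xi(0)=0$, has all the required properties. ∎

**Theorem 3.2.**

1. *$F_r$ is continuous and strictly increasing on $[0,\pi]$, and $F_r(0)=\mathcal K_r/(2\pi)^r$, where $\mathcal K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}$ is the Favard constant.*
2. *For each $\theta\in[0,\pi]$ there is $t_*\in[0,\frac12]$ with the following property. Put*
$$\Gamma(\omega)=(-1)^{r+1}\sum_{q\ge r,\ q\text{ even}}\mathsf b_q(t_*)A^{q-r}.$$
*Then the kernel $Q_\omega$ of $\ell_\omega-\Gamma(\omega)\nabla^r$ satisfies*
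$$\int_0^1\Big\|\sum_{j\in\mathbb Z}Q_\omega(t-j)\Big\|dt\le F_r(\theta)\qquad\text{for all }|\omega|\le\theta.\tag{3.3}$$
3. *If $|\omega|=\theta>0$, some $1$-periodic $\xi\in\mathcal N(\omega)$ has $\dot\xi(0)\perp\omega$ and $|\dot\xi(0)|=F_r(\theta)$.*

*Proof.* **Step 1:** Let $K_\omega$ be the kernel of $\ell_\omega$. We show that, for almost every $t\in(0,1)$,
$$\sum_jK_\omega(t-j)=(-1)^{r+1}G_r(A,t).\tag{3.4}$$
Both sides have mean zero; on the left this is because $\ell_\omega$ also vanishes on polynomials of degree $r$.

Let $z=2\pi im$ with $m\in\mathbb Z\setminus\{0\}$. Apply the complexified $\ell_\omega$ to the columns of $z^{-r}e^{zt}I$, whose interpolant is the constant $z^{-r}I$. Since $\int_{-1}^0e^{s(A+z)}ds=(A+z)^{-1}AJ(\omega)$,
$$\int K_\omega(t)e^{zt}dt=z^{-r}\big(I-A(A+z)^{-1}\big)=z^{1-r}(A+z)^{-1}.$$
On the other hand, $\int_0^1\mathsf b_q(t)e^{zt}dt=-(-z)^{-q}$. Summing a geometric series gives the same Fourier coefficient for the right side of (3.4).

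**Step 2:** We compare different rotation speeds. For $0\le\vartheta\le\pi$ write $i^rG_r(i\vartheta,t)=X_\vartheta(t)+iY_\vartheta(t)$, where
$$X_\vartheta=\sum_{2l\ge r}\vartheta^{2l-r}(-1)^l\mathsf b_{2l},\qquad Y_\vartheta=\sum_{2l+1\ge r}\vartheta^{2l+1-r}(-1)^l\mathsf b_{2l+1}.$$
We use three standard facts: $\mathsf b_q'=\mathsf b_{q-1}$, $\mathsf b_q(1-t)=(-1)^q\mathsf b_q(t)$, and $(-1)^l\mathsf b_{2l+1}<0$ on $(0,\frac12)$. They show that on $(0,\frac12)$ every $(-1)^l\mathsf b_{2l}$, $l\ge1$, is increasing. They also show that $X_\vartheta$ is even and $Y_\vartheta$ is odd about $\frac12$.

The function $\gamma\mapsto\int_0^1|X_\theta+iY_\theta-\gamma|$ is therefore convex and invariant under conjugation, so it has a real minimiser. Moving a real $\gamma$ into the range of $X_\theta$ does not increase the integrand. We may thus take the minimiser to be $X_\theta(t_*)$ with $t_*\in[0,\frac12]$. Put
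$$g_\vartheta(t)=|X_\vartheta(t)-X_\vartheta(t_*)+iY_\vartheta(t)|,\qquad\text{so that}\quad\int_0^1g_\theta=F_r(\theta).$$
For fixed $t$, the terms of $X_\vartheta(t)-X_\vartheta(t_*)$ share one sign, and so do the terms of $Y_\vartheta(t)$. Hence $g_\vartheta(t)$ increases with $\vartheta$, strictly for almost every $t$.

By (3.4), the matrix $\sum_jQ_\omega(t-j)$ is a real power series in $A$. It is normal, and its eigenvalues have moduli $g_0(t)$, $g_{|\omega|}(t)$, $g_{|\omega|}(t)$. Its norm is at most $g_\theta(t)$, which proves (3.3).

For $\vartheta<\theta$ we also get $F_r(\vartheta)\le\int g_\vartheta<F_r(\theta)$. Continuity is clear from (3.2).

At $\theta=0$, the sign patterns above show that $F_r(0)=|\int_0^1\mathsf b_r\operatorname{sgn}\sin2\pi t\,dt|$ for odd $r$. For even $r$ the same holds with the cosine. Parseval's identity gives $\mathcal K_r/(2\pi)^r$ in both cases.

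**Step 3:** Identify $\omega^\perp$ with $\mathbb C$, so that $A$ acts as $i\theta$. By the Hahn–Banach theorem in $L^1$, there is $u:[0,1]\to\mathbb C$ with
$$|u|\le1,\qquad\int_0^1u=0,\qquad\int_0^1G_r(i\theta,t)u(t)\,dt=F_r(\theta).$$
The periodic extension of $u$ has a periodic $r$-fold primitive $f$ with values in $\omega^\perp$. Periodicity gives $Z_\omega f_j=0$, and (3.4) gives $|\ell_\omega f|=F_r(\theta)$. Now apply Lemma 3.1(2). ∎

The gain $\Gamma$ is bounded and Lipschitz on $|\omega|\le\pi$, uniformly in $t_*$. We next construct the gains of the predictor.

**Theorem 3.3.** *For each $\varepsilon>0$ there are an integer $n$ and smooth gains $H_0,\dots,H_n:\{|\omega|\le\pi\}\times[0,1]\to\mathbb R^{3\times6}$, depending only on $r$ and $\varepsilon$, such that $H_j(\omega,0)=0$ and*
$$\Big|L_{\omega,\tau}f-\sum_{j=0}^nH_j(\omega,\tau)Z_\omega f_{-j}\Big|\le\big(E_r(|\omega|)+\varepsilon\big)\|f^{(r)}\|\tag{3.5}$$
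*for all $f$ on $[-n-r-1,1]$ with $f^{(r-1)}$ Lipschitz.*

*Proof.* Fix $(\omega,\tau)$. Split $\mathbb R^3=\mathbb R\oplus\mathbb C$ into the axis of $\omega$ and its orthogonal plane, with any axis if $\omega=0$. All $3\times3$ blocks of the kernels lie in the algebra $\mathcal A$ of Appendix A.

Apply Lemma A.1 on $(-\infty,1]$. Take $K$ to be the kernel of $L_{\omega,\tau}$, and $\mathcal Z$ the kernels of all finite sums $\sum_jH_jZ_\omega f_{-j}$ with $H_j\in\mathcal A\times\mathcal A$. An $r$-fold primitive of the resulting $u$ satisfies the hypothesis of Lemma 3.1(2). The infimum in Lemma A.1 is therefore at most $E_r(|\omega|)$. So some finite list of constant gains satisfies (3.5) at $(\omega,\tau)$ with $\varepsilon/2$ in place of $\varepsilon$.

By continuity of the kernels and of $E_r$, the same list satisfies (3.5) near $(\omega,\tau)$. At points with $\tau=0$ use zero gains, and at other points use neighbourhoods that avoid $\tau=0$. Choose a finite subcover and combine the lists by a smooth partition of unity. This preserves (3.5), whose left side is convex in the gains. ∎

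## 4. Discretised Observer

At a sampling instant the attitude error can be made zero by copying $R^y_k$. We therefore measure it at all times, and we measure the bias error too.

**Definition 4.1.** A *causal estimator* is any rule that computes, from the samples of index at most $k$, a vector $\hat b_k$ and matrices $\hat R(t)\in\mathbb R^{3\times3}$ for $k\Delta T\le t<(k+1)\Delta T$. The optimal errors on $\mathcal C=\mathcal C_r(W,M)$ are
$$\epsilon_R=\inf\ \limsup_{t\to\infty}\ \sup_{\mathcal C}\|\hat R(t)-R(t)\|,\qquad \epsilon_b=\inf\ \limsup_{k\to\infty}\ \sup_{\mathcal C}|\hat b_k-b|,$$
where the infima run over all causal estimators.

For $k\ge r$, the observer uses the following quantities.

- $a_k$ is a rotation vector of $(R^y_{k-1})^TR^y_k$ with $|a_k|\le\pi$.
- $p_k$ is the polynomial of degree at most $r$ with $p_k(-j)=\Omega^y_{k-j}-\Omega^y_k$ for $0\le j\le r$. If its supremum norm on $[-1,1]$ exceeds $1$, it is divided by that norm.
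- $\nabla^r\Omega^y_k$ is the $r$-th backward difference of the gyro samples.
- $\Pi$ is the nearest point projection onto the ball $\{|v|\le\theta\}$.

**Theorem 4.2.** *Let $r\ge1$, $\varepsilon>0$, $\theta=W\Delta T<\pi$ and $\kappa,\lambda\in(0,1]$. Take $\Gamma$, $n$, $H_j$ from Theorems 3.2 and 3.3, and put $k_0=n+r+1$. Run the following observer, written in the time unit $\Delta T$, from arbitrary $\hat b_{r-1}\in\mathbb R^3$ and $\hat R(k_0\mid k_0-1)\in\mathbb R^{3\times3}$.*

*Predictor step: for $k\ge k_0$ and $0\le\tau<1$,*
$$\begin{aligned}
\hat R(k+\tau)&=\hat R(k\mid k)U_k(\tau),\qquad \hat R(k+1\mid k)=\hat R(k\mid k)U_k(1),\\
U_k(\tau)&=\Phi_\tau[\Omega^y_k-\beta_k+p_k]\,\exp\Big(-\sum_{j=0}^nH_j(a_k,\tau)z_{k-j}\Big),\\
z_j&=(\nabla^r\Omega^y_j,\ \beta_j-\beta_{j-1}).
\end{aligned}\tag{4.1}$$

*Corrector step: at $t=k\ge r$, the last line being used for $k\ge k_0$,*
$$\begin{aligned}
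v_k&=\Pi(\Omega^y_k-\hat b_{k-1}),\\
\beta_k&=\Omega^y_k-a_k+\Lambda[v_k+p_k]-v_k,\\
\hat b_k&=(1-\lambda)\hat b_{k-1}+\lambda\big(\beta_k-\Gamma(a_k)\nabla^r\Omega^y_k\big),\\
\hat R(k\mid k)&=(1-\kappa)\hat R(k\mid k-1)+\kappa R^y_k .
\end{aligned}\tag{4.2}$$

*Put $\varrho=1-\frac12\min(\kappa,\lambda)$ and $D_0=\|\hat R(k_0\mid k_0-1)-R(k_0\Delta T)\|+\Delta T|\hat b_{r-1}-b|$. There is $c=c(r)>0$ such that the following hold.*

1. *If $M\Delta T^r\le cW$, every motion in $\mathcal C_r(W,M)$ satisfies, for $k\ge r$,*
$$|\hat b_k-b|\le(1-\tfrac\lambda2)^{k-r+1}|\hat b_{r-1}-b|+\big(F_r(\theta)+C\lambda+C\sigma\big)M\Delta T^r,\tag{4.3}$$
*and, for $k\ge k_0$ and $k\Delta T\le t<(k+1)\Delta T$,*
$$\|\hat R(t)-R(t)\|\le\frac1\kappa\Big[C_\varepsilon D_0\,\varrho^{k-k_0}+\big(E_r(\theta)+\varepsilon+C_\varepsilon\sigma\big)M\Delta T^{r+1}\Big].\tag{4.4}$$
2. *Without any smallness condition on $M$, every motion in $\mathcal C_q(W,M)$ with $0\le q\le r$ satisfies (4.3) and (4.4) with their last terms replaced by $CM\Delta T^q$ and $C_\varepsilon M\Delta T^{q+1}$. Here $M=W$ if $q=0$.*

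*Proof.* Write $e_k=\hat b_k-b$ and $\omega_k=\Omega(k)$. At stage $k$, write $f=\Omega(k+\cdot)$. Steps 1–3 prove part 1.

**Step 1:** We expand $\beta_k$, with no restriction on $e_{k-1}$. Since $|\Lambda[f]|\le\theta<\pi$, we have $a_k=\Lambda[f]$. By (2.2) and Taylor's formula, on $[-r,1]$,
$$f-\omega_k=O(\sigma),\qquad Pf-\omega_k=O(\sigma),\qquad Pf-f=O(\mu).$$
In particular $a_k=\omega_k+O(\sigma)$. For small $c$ the polynomial $p_k$ is not rescaled, so $p_k=Pf-\omega_k$.

Put $\Psi(v)=\Lambda[v+p_k]-\Lambda[v]$. On $|v|\le\theta$, both $\Psi$ and its derivative are $O(\sigma)$. Thus
$$\beta_k-b=\omega_k-a_k+\Psi(v_k)=O(\sigma).\tag{4.5}$$
The projection $\Pi$ is nonexpansive and fixes $\omega_k$, so $|v_k-\omega_k|\le|e_{k-1}|$. Replacing $v_k$ by $\omega_k$ and using (2.3), we obtain
$$\begin{aligned}
\beta_k-b&=\Lambda[Pf]-\Lambda[f]+O(\sigma|e_{k-1}|)\\
&=\ell_{\omega_k}f+O\big(\sigma(\mu+|e_{k-1}|)\big).
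\end{aligned}\tag{4.6}$$

**Step 2:** We bound the bias error. Since $\nabla^r\Omega^y_k=\nabla^rf=O(\mu)$, equation (4.6) gives
$$e_k=(1-\lambda)e_{k-1}+\lambda d_k+\lambda\,O\big(\sigma(\mu+|e_{k-1}|)\big),\qquad d_k=\int Q_{\omega_k}(s)\,\Omega^{(r)}(k+s)\,ds.\tag{4.7}$$
Let $x_m(t)=\Omega^{(r)}(m-1+t)$ for $0<t<1$ and $m\ge1$, and let $x_0=0$. Then
$$d_j=\sum_{l=0}^rT_l(\omega_j)x_{j-l},\qquad T_l(\omega)x=\int_0^1Q_\omega(t-1-l)x(t)\,dt.$$
The maps $T_l(\omega)$ are bounded and Lipschitz in $\omega$.

Put $w_j=\lambda(1-\lambda)^{k-j}$ for $r\le j\le k$, and $w_j=0$ otherwise. These weights have sum at most $1$ and total variation at most $2\lambda$. Also $|\omega_{j+1}-\omega_j|\le C\sigma$. Therefore $s_k=\sum_jw_jd_j$ satisfies
$$s_k=\sum_{m,l}w_{m+l}T_l(\omega_{m+l})x_m=\sum_mw_m\sum_lT_l(\omega_m)x_m+O\big((\lambda+\sigma)\mu\big).\tag{4.8}$$
By (3.3), $|s_k|\le(F_r(\theta)+C\lambda+C\sigma)\mu$.

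We have $s_k=(1-\lambda)s_{k-1}+\lambda d_k$ and $s_{r-1}=0$. Subtracting this recursion from (4.7) gives
$$|e_k-s_k|\le(1-\lambda+C\lambda\sigma)|e_{k-1}-s_{k-1}|+C\lambda\sigma\mu.$$
Choose $c$ so that $C\sigma\le\frac12$. Iteration yields (4.3).

**Step 3:** We bound the attitude error. Let $k\ge k_0$ and $m_k=\mu+\max_{k-n-2\le j<k}|e_j|$. The rate used in (4.1) is $f+\delta$, where
$$\delta=Pf-f-(\beta_k-b).$$
By (4.5) and (4.6), $\delta$ is both $O(\sigma)$ and $O(m_k)$. Hence (2.3) and (4.6) give
$$\Phi_\tau[f]^T\Phi_\tau[f+\delta]=I+(L_{\omega_k,\tau}f)_\times+O(\sigma m_k).$$
For $0\le j\le n$, the vector $z_{k-j}$ is likewise both $O(\sigma)$ and $O(m_k)$. By (4.6) and (2.2), it equals $Z_{\omega_k}f_{-j}+O_\varepsilon(\sigma m_k)$. Since $R(k+\tau)=R(k)\Phi_\tau[f]$, it follows that
$$R(k+\tau)^TR(k)U_k(\tau)=I+\Big(L_{\omega_k,\tau}f-\sum_jH_j(\omega_k,\tau)Z_{\omega_k}f_{-j}\Big)_\times+O_\varepsilon(\sigma m_k).$$
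By (3.5) and (4.3), for $0\le\tau\le1$,
$$\|R(k)U_k(\tau)-R(k+\tau)\|\le h_k:=\big(E_r(\theta)+\varepsilon+C_\varepsilon\sigma\big)\mu+C_\varepsilon|e_{r-1}|\varrho^{k-k_0}.$$

Put $V_k=\|\hat R(k\mid k)-R(k)\|+h_k$. Because $U_k(\tau)$ is a rotation, $V_k$ bounds the prediction error for all $0\le\tau\le1$. The corrector then gives
$$V_{k+1}\le(1-\kappa)V_k+h_{k+1}.$$
Since $\varrho\ge1-\kappa/2$, we have $\sum_{j=0}^m(1-\kappa)^{m-j}\varrho^j\le2\varrho^m/\kappa$. Iteration yields (4.4).

**Step 4:** We prove part 2. Redefine $\mu=M\Delta T^{q+1}$.

Suppose first that $q\ge1$ and $\mu\le c\theta$. Step 1 holds with $\sigma=\theta^{1-1/q}\mu^{1/q}\le\pi c^{1/r}$, and $Pf-f$, $\nabla^rf$ and $\ell_{\omega_k}f$ are $O(\mu)$. Hence
$$|e_k|\le(1-\tfrac\lambda2)|e_{k-1}|+C\lambda\mu.$$
The quantities $\delta$ and $z_{k-j}$ are $O(m_k)$, so the one-step prediction error is $O_\varepsilon(m_k)$. The recursion for $V_k$ finishes this case.

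In the remaining cases $\theta\le\mu/c$. Boundedness of $\Omega$ alone shows that $a_k$, $v_k$, $p_k$ and $\nabla^r\Omega^y_k$ are $O(\theta)$. Since $|\Lambda[g]|\le\|g\|$, so are $\beta_k-b$ and $z_k$. Thus $|e_k|\le(1-\lambda)|e_{k-1}|+C\lambda\theta$. Also $\|U_k(\tau)-I\|\le C_\varepsilon\theta$ and $\|R(k+\tau)-R(k)\|\le\theta$. The recursion for $V_k$ applies with $h_k=C_\varepsilon\theta$. ∎

The next theorem shows that no estimator has smaller leading constants.

**Theorem 4.3.** *Consider the class $\mathcal C=\mathcal C_r(W,M)$, $r\ge1$.*

1. *Let $\theta<\pi$ and $M\Delta T^r\le cW$. For every causal estimator and every $k$,*
$$\sup_{\mathcal C}|\hat b_k-b|\ge(F_r(\theta)-C\sigma)M\Delta T^r,$$
$$\sup_{\mathcal C}\ \sup_{k\Delta T\le t<(k+1)\Delta T}\|\hat R(t)-R(t)\|\ge(E_r(\theta)-C\sigma)M\Delta T^{r+1}.$$
*Consequently, as $\sigma\to0$ within this range, uniformly in $\theta$,*
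$$\epsilon_b=\big(F_r(\theta)+O(\sigma)\big)M\Delta T^r,\qquad\epsilon_R=\big(E_r(\theta)+o(1)\big)M\Delta T^{r+1}.\tag{4.9}$$
2. *For all $\theta<\pi$ and all $M$, both $\epsilon_b$ and $\epsilon_R/\Delta T$ lie between $C^{-1}$ and $C$ times $\min(W,M\Delta T^r)$.*
3. *If $\theta\ge\pi$, then $\epsilon_b\ge\pi/\Delta T$ and $\epsilon_R\ge1$, however small $M$ is.*

*Proof.* **Step 1:** We turn an element of $\mathcal N(\omega)$ into two admissible motions. Let $|\omega|\le\theta$ and $\xi\in\mathcal N(\omega)$. For $|\omega'|\le\pi$ and $0\le\alpha\le\mu$, to be chosen below, put
$$R^\pm(t)=\exp(t\omega')\exp\big(\pm\alpha\,\xi(t-k)\big),\qquad0\le t\le k+1.\tag{4.10}$$
The rates of these motions are
$$\Omega^\pm=\exp(\mp\alpha\xi)\,\omega'\pm\alpha J(\pm\alpha\xi)\dot\xi=\omega'\pm\alpha(\dot\xi+\omega'\times\xi)+O(\mu^2).$$
By Lemma 3.1(1), the remainder bound also holds for its first $r$ derivatives. In particular, $\Omega^\pm-\omega'$ and its first $r$ derivatives are $O(\mu)$.

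To continue past $t=k+1$, take the Taylor polynomial of degree $r-1$ of $\Omega^\pm-\omega'$ at that point. Multiply it by $\chi((t-k-1)/T)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. For $T\ge1$, Leibniz's rule bounds the $r$-th derivative of the product by $C\mu/T$. Fix $T=T(r)$ so that this is at most $\mu$. Then $|\Omega^\pm-\omega'|\le C_1\mu$ for all $t\ge0$, with $C_1$ depending only on $r$.

Take $c\le1/C_1$ and $\omega'=(1-C_1\mu/\theta)\omega$. Then $|\Omega^\pm|\le\theta$ and $|\omega'-\omega|\le C_1\mu$. On $[0,k+1]$ we get $|(\Omega^\pm)^{(r)}|\le\alpha+C_2\mu^2$. Take $\alpha=\mu-C_2\mu^2$, which is positive for small $c$. Both motions now belong to $\mathcal C$.

**Step 2:** Give the two motions the biases $b^\pm=\mp\alpha\dot\xi(0)$. For every $j\le k$, both produce exactly the samples $R^y_j=\exp(j\omega')$ and $\Omega^y_j=\omega'$. A causal estimator returns the same values for both, while
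$$|b^+-b^-|=2\alpha|\dot\xi(0)|,\qquad\|R^+(k+\tau)-R^-(k+\tau)\|=2\sin(\alpha|\xi(\tau)|).$$
Its worst-case error is at least half of each distance. Theorem 3.2(3) and definition (3.1) give the two lower bounds, since $\mu\le\sigma$.

For the upper bounds in (4.9), use Theorem 4.2 with $\kappa=1$, $\lambda=\sigma$, $\hat b_{r-1}=\Omega^y_0$ and $\hat R(k_0\mid k_0-1)=I$. Then $D_0\le2+\pi$ throughout $\mathcal C$, and $\varepsilon>0$ is arbitrary.

**Step 3:** The upper bounds in part 2 follow from Theorem 4.2(2) with $q=0$ and $q=r$, using $\varepsilon=\kappa=\lambda=1$ and the same initial values. For the lower bounds, apply part 1 with $M$ replaced by $\min(M,cW\Delta T^{-r})$. Here $c$ is taken so small that $C\sigma\le\frac12\min(E_r(0),F_r(0))$.

Part 3 is ordinary aliasing. For a unit vector $e$, the constant rates $\pm\pi e$ with biases $\mp\pi e$ give identical samples. Their attitudes are at distance $2$ at every half-integer time. ∎

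**Comment 4.4.** For fixed $W$ and $M$, the conditions of (4.9) hold for all small $\Delta T$. As $\Delta T\to0$,
$$\epsilon_b\sim\mathcal K_rM\Big(\frac{\Delta T}{2\pi}\Big)^r,\qquad\epsilon_R\sim E_r(0)M\Delta T^{r+1}.$$
The first two cases, with attitude constants from Appendix B, are:

| Assumption | $\epsilon_b$ | $\epsilon_R$ |
|---|---|---|
| $\lvert\dot\Omega\rvert\le M$ | $M\Delta T/4$ | $\frac34M\Delta T^2$ |
| $\lvert\ddot\Omega\rvert\le M$ | $M\Delta T^2/32$ | $0.3786\ldots M\Delta T^3$ |

For constant $\Omega$ we may let $M\to0$ in Theorem 4.2. Both errors then tend to zero, globally and exponentially, whenever $W\Delta T<\pi$. For varying $\Omega$ a residual cannot be avoided. With the periodic $\xi$ of Theorem 3.2(3), formula (4.10) holds for all $t$ and gives two motions with different biases and identical samples forever.

## 5. Response in presence of noise

Suppose now that
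$$R^y_k=R(k\Delta T)\exp(\eta_k),\qquad\Omega^y_k=\Omega(k\Delta T)+b+\zeta_k,$$
where $|\eta_k|\le\nu_R$ and $|\zeta_k|\le\nu_\Omega$. Put $\nu=\nu_R+\nu_\Omega\Delta T$ and $S=\mu+\nu$, and define
$$\mathcal B=F_r(\theta)M\Delta T^r+W\nu_R+\nu_\Omega .$$

**Theorem 5.1.** *Let $\theta+2\nu_R<\pi$, $M\Delta T^r\le cW$ and $S\le c$. For motions in $\mathcal C_r(W,M)$, the unchanged observer (4.1)–(4.2) satisfies*
$$|\hat b_k-b|\le(1-\tfrac\lambda2)^{k-r+1}|\hat b_{r-1}-b|+\mathcal B+C(\lambda+\sigma+S)S/\Delta T.$$
*It also satisfies (4.4) with $C_\varepsilon\nu$ added inside the bracket. Conversely, at every $k$, every causal estimator has worst-case bias error at least $\mathcal B-CS^2/\Delta T$.*

Both remainders are $o(\mathcal B)$ when $(\lambda+\sigma+S)/\theta\to0$. In that regime, attitude noise costs $W\nu_R$, whereas differencing two attitude samples would cost a multiple of $\nu_R/\Delta T$.

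*Proof.* Put $\sigma'=\sigma+S$, and keep the notation of the proof of Theorem 4.2, with $A=(\omega_k)_\times$.

The path $\exp(-s\eta_{k-1})\exp(\Lambda[f])\exp(s\eta_k)$, $0\le s\le1$, has a rotation vector $\phi$ satisfying
$$\dot\phi=J(\phi)^{-1}\big(\eta_k-\exp(-\phi)\eta_{k-1}\big),\qquad\phi(0)=\Lambda[f].$$
Since $|\phi|\le\theta+2\nu_R<\pi$, we have
$$a_k=\phi(1)=\Lambda[f]+J(\omega_k)^{-1}(\eta_k-e^{-A}\eta_{k-1})+O(\sigma'S).$$

Let $P\zeta$ interpolate the values $\zeta_{k-j}$ at $-j$, $0\le j\le r$. Then $p_k=Pf+P\zeta-\omega_k-\zeta_k=O(\sigma')$, and $|v_k-\omega_k|\le|e_{k-1}|+\nu_\Omega$. The map $D\Lambda[\omega_k]$ is the identity on constants, so (4.6) becomes
$$\beta_k-b=\ell_{\omega_k}f+D\Lambda[\omega_k]P\zeta-J(\omega_k)^{-1}(\eta_k-e^{-A}\eta_{k-1})+O\big(\sigma'(S+|e_{k-1}|)\big).$$

Append $\eta_m$ and $\zeta_m$ to $x_m$. The linear part $d_j$ again has the form $\sum_{l=0}^rT_l(\omega_j)x_{j-l}$, and (4.8) holds with remainder $O((\lambda+\sigma)S)$. On the two new arguments, $\sum_lT_l(\omega)$ acts as
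$$(\eta,\zeta)\mapsto-J(\omega)^{-1}(I-e^{-\omega_\times})\eta+\zeta=-\omega\times\eta+\zeta,$$
because $P$ preserves constants and $\nabla^r$ annihilates them. This vector has norm at most $\theta\nu_R+\nu_\Omega$. The rest of Step 2, with $\sigma'$ and $S$ in the remainders, gives the bias bound.

In Step 3, the noise adds linear terms of size $O(\nu)$ to $\delta$ and $z_j$, and the remainder becomes $O_\varepsilon(\sigma'(m_k+\nu))$. The corrector adds at most $\kappa\nu_R$. Since $\sigma'S\le C(\sigma\mu+\nu)$, the attitude bound follows.

For the converse, use (4.10) with $|\omega|=\theta$ and the periodic $\xi$ of Theorem 3.2(3). Write $\dot\xi(0)=F_r(\theta)e$ with a unit vector $e\perp\omega$. Choose $\eta$ with $|\eta|=\nu_R$ and $\omega\times\eta=\theta\nu_Re$.

The motions $R^\pm\exp(\pm\eta)$ have rates $\exp(\mp\eta)\Omega^\pm$, so they are admissible. Give them the noises $\eta_j=\mp\eta$ and $\zeta_j=\pm\nu_\Omega e$, and the biases
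$$b^\pm=\omega'-\exp(\mp\eta)\big(\omega'\pm\alpha F_r(\theta)e\big)\mp\nu_\Omega e=\mp\mathcal Be+O(S^2).$$
Both produce the samples $R^y_j=\exp(j\omega')$ and $\Omega^y_j=\omega'$. Every estimator therefore errs by at least $\frac12|b^+-b^-|\ge\mathcal B-CS^2$ on one of them. ∎

## 6. Convergence vs Complexity

Each step integrates two differential equations with polynomial inputs, and the memory length depends only on $r$ and $\varepsilon$. The observer uses $W$, but it needs neither $M$ nor bounds on the bias or the noise. The theorems assume that the two equations are integrated exactly.

The gain $\lambda$ trades speed for accuracy. Choosing it proportional to $\Delta T$, with $\kappa=1$, keeps a fixed decay rate in physical time and changes the bias constant by only $O(\Delta T)$.

The gain $\Gamma$ requires one scalar minimisation. The gains $H_j$ come from convex problems that can be solved offline, and we have no bound on their number in terms of $\varepsilon$. They can be set to zero, since (3.5) then holds with a constant $C$ in place of $E_r+\varepsilon$. This keeps the optimal attitude order and the optimal bias constant.

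We have not computed $c$ or $C$, and we have closed forms for $E_r$ only in the cases of Appendix B.

## Appendix A. Duality for the predictor gains

The following is a vector-valued form of Smolyak's principle, adapted to rotations about one axis. Let the algebra $\mathcal A=\mathbb R\oplus\mathbb C$ act on $\mathbb R^3=\mathbb R\oplus\mathbb C$ by componentwise multiplication. For an integrable $\mathcal A$-valued kernel $K$ on an interval, put $\|K\|_*=\sup_{\|u\|\le1}|\int Ku|$.

**Lemma A.1.** *Let $\mathcal Z$ be a linear space of such kernels, closed under multiplication by $\mathcal A$. There is a measurable $u$ with $\|u\|\le1$ such that $\int Zu=0$ for all $Z\in\mathcal Z$ and*
$$\Big|\int Ku\Big|\ge d:=\inf_{Z\in\mathcal Z}\|K-Z\|_*.$$

*Proof.* Write $K=(K_0,K_1)$. For a unit vector $e=(e_0,e_1)$ and $p=e_0^2$,
$$\int|K^Te|=\varphi(K,p):=\int\big(pK_0^2+(1-p)|K_1|^2\big)^{1/2}.$$
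Hence $\|K\|_*=\max_{0\le p\le1}\varphi(K,p)$.

The function $\varphi(K-Z,p)$ is continuous and convex in $Z$, and continuous and concave in $p$. Sion's minimax theorem [Sio58] allows the infimum and maximum of such a function to be interchanged when the domains are convex and the maximum is over a compact set. So, for some unit vector $e$, the $L^1$ distance from $K^Te$ to $\{Z^Te:Z\in\mathcal Z\}$ equals $d$. The Hahn–Banach theorem gives $u$ with $\|u\|\le1$, $e^T\!\int Ku=d$ and $e^T\!\int Zu=0$ for all $Z\in\mathcal Z$.

The space $\mathcal Ae$ is the sum of those summands of $\mathbb R\oplus\mathbb C$ in which $e$ has a nonzero component. Projecting $u$ onto it preserves the three properties. Then $\int Zu\in\mathcal Ae$. This vector is also orthogonal to $\mathcal Ae$, because $aZ\in\mathcal Z$ for all $a\in\mathcal A$ and $\mathcal A^T=\mathcal A$. It therefore vanishes. ∎

## Appendix B. Values of the attitude constant

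**Claim B.1.** *$E_1(\theta)=3/4$ for $0\le\theta\le\pi$.*

*Proof.* Let $\xi\in\mathcal N(\omega)$, $\delta=\dot\xi+A\xi$ and $g=\delta(0)=\delta(-1)$. Put $N(t)=\int_{-1/2}^te^{sA}ds$, so that $\|N(t)\|\le|t+\frac12|$. Integrating $\int_{-1}^0e^{sA}\delta=0$ by parts gives
$$|J(\omega)g|=\Big|\int_{-1}^0N\dot\delta\Big|\le\tfrac14.$$
The matrix $\int_0^\tau e^{(s-\tau)A}ds$ scales the axis by $\tau$ and the orthogonal plane by $2\sin(|\omega|\tau/2)/|\omega|$. Both factors increase on $[0,1]$. Since $|\delta(s)-g|\le s$, we get $|\xi(\tau)|\le|J(\omega)g|+\frac12\le\frac34$.

Equality holds for $\omega=0$ and $\tau=1$. Along a fixed axis, take $\delta(t)=|t+\frac12|-\frac14$ on $[-1,1]$, and repeat its values on $[-1,0]$ periodically to the left. ∎

**Claim B.2.** *$E_2(0)=\frac{43}{96}-\frac{a^2}2=0.3786\ldots$, where $a=0.3722\ldots$ is the root of $32a^3-48a^2+5$ in $(0,\frac12)$.*

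*Proof.* Projecting onto the direction of $\xi(\tau)$ makes the problem scalar. Put $g=\dot\xi(0)$ and $u(t)=\xi'''(j-1+t)$. By Taylor's formula, the conditions at $j-1$ and $j$ amount to
$$g=\tfrac12\int_0^1t(1-t)u,\qquad\ddot\xi(j-1)=-\int_0^1(1-t)u,\qquad\ddot\xi(j)=\int_0^1tu.$$
Thus
$$g=\int_0^1\Big(\tfrac{t(1-t)}2-\tfrac3{32}\Big)u+\tfrac3{32}\big(\ddot\xi(j)-\ddot\xi(j-1)\big).$$
The integral is at most $\frac1{32}$. Since $\ddot\xi$ is bounded, averaging over $j$ gives $g\le\frac1{32}$.

By the choice of $a$, the control $u_*=\operatorname{sgn}(t-a)$ has $g=\frac1{32}$. Its end values of $\ddot\xi$ are $x=\frac12-(1-a)^2$ and $y=\frac12-a^2$. It maximises $\int_0^1\big(t-\frac{t(1-t)}{1-a}\big)u$ over $|u|\le1$. Together with $g\le\frac1{32}$, this gives $\ddot\xi(0)\le y$. Hence
$$\xi(\tau)\le\tfrac1{32}+\tfrac y2+\tfrac16=\tfrac{43}{96}-\tfrac{a^2}2 .$$

For equality, consider the convex set of pairs $(\ddot\xi(j-1),\ddot\xi(j))$ that are possible with $g=\frac1{32}$. The controls $-\operatorname{sgn}\cos2\pi t$, $u_*(t)$ and $u_*(1-t)$ show that it contains $(0,0)$, $(x,y)$ and $(-y,-x)$. By convexity it contains $(0,y-x)$, and hence $(0,x)$, because $0<x<y-x$. So the values $\dots,0,0,x,y$ of $\ddot\xi$ at $\dots,-3,-2,-1,0$ can be realised. Continuing with $\xi'''=1$ on $[0,1]$ attains the bound. ∎
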